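# Identification Through Nonlinearity in Gaussian Functional Additive Models With a Fixed Grid and Unknown Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional additive models write a response as a sum of functions of the principal component scores of a predictor curve. Their existing theory requires that the scores be recovered with vanishing error. We study a Gaussian predictor recorded at the same $p\ge 2$ times for all subjects, with $p$ fixed. The measurement error vector has an arbitrary unknown distribution, and it, the regression error and the curve are mutually independent. The eigenfunctions of the nonlinear components are assumed nonzero and pairwise nonproportional on the grid, which holds for almost every pair of times if they are analytic.

We prove that the distribution of the data determines, up to order and sign, every component that is not a polynomial of degree at most two, together with its scaled eigenfunction on the grid. There may be infinitely many such components, and they need only be square integrable. Quadratic components with distinct curvatures are also determined. The functional linear model, in contrast, is not identified.

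The proof yields estimators for the components of the first kind. If the measurement error has all exponential moments, each eigenfunction direction is estimated at the root-$n$ rate, and so is each polynomial component with a known bound on its degree. Under normal measurement errors and further moment, Lipschitz and separation conditions, a component of smoothness $\beta>2$ is estimated at the rate $(\log n)^{-\beta/2}$. A logarithmic rate is unavoidable.

KEY WORDS: Common design; Entire function; Errors in variables; Functional regression; Identifiability; Principal component.

## 1. INTRODUCTION

The functional additive model of Müller and Yao (2008) replaces each linear term in principal component regression by an unknown function of the score. For independent scores these functions can be estimated one at a time, by smoothing the response against an estimated score. The consistency theorem for this procedure assumes increasingly dense measurements, with errors that are independent across time. Later work provides rates of convergence, again with score errors that vanish in the limit (Zhu, Yao, and Zhang 2014; Han, Müller, and Park 2018; Wong, Li, and Zhu 2019; Jeon and Van Bever 2022).

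Many studies are far from this limit. In a panel or a time course experiment, all subjects are measured at the same few times, and the errors may be correlated in unknown ways. Neither the scores nor the covariance function can then be recovered. Pooling across subjects (Yao, Müller, and Wang 2005; Yan and Yao 2026) needs observation times that fill the domain. On a common grid even the mean function carries an error that does not decrease with the sample size (Cai and Yuan 2011). One would expect $p$ time points to reveal at most $p$ components.

We show that for a Gaussian predictor with independent errors, *two* fixed time points can reveal *infinitely many* components. The only condition on the grid is that it does not make the relevant eigenfunctions zero or proportional. Each component that is neither linear nor quadratic is determined in full, including its linear part and the scale of its score. No smoothness, eigenvalue spacing or knowledge of the error distribution is used. In this sense the nonlinear components are better identified than the linear model that they generalize.

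The closest earlier results come from three areas.

- For functional data with correlated errors, Descary and Panaretos (2019) and Chakraborty and Panaretos (2017) separate signal from noise when the signal covariance is analytic and the noise covariance is banded. On a grid they require a finite rank $r$ and at least $4(r+1)$ points.
- For one scalar regressor with its own noisy measurement, Schennach and Hu (2013) showed under regularity conditions that the regression is identified without side information, outside a parametric family. That family contains the normal linear case of Reiersøl (1950). Ben-Moshe, D'Haultfœuille, and Lewbel (2017) treat additional observed covariates. Here there are infinitely many latent regressors, mixed with unknown weights into two measurements.
- Overcomplete independent component analysis allows more sources than measurements (Kagan, Linnik, and Rao 1973; Wang and Seigal 2024), but fails when two sources are Gaussian. Here all sources are Gaussian.

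Our proof uses the complex zeros of the joint characteristic function, a device that goes back to Cramér (1936). Zero sets have been used to separate convolution factors by Lane and Bates (1987) and to find non-Gaussian sources by Xiao et al. (2026). Yeredor (2000) used derivatives of the log characteristic function for source separation. The new facts are that a nonlinear response creates zeros where a Gaussian predictor has none, and that these zeros determine the component exactly.

Section 2 describes the designs and the failure of the linear model. Section 3 introduces the additive model and its zeros, and Section 4 the estimators. Results are in Section 5, examples in Section 6 and remarks in Section 7. The Appendix gives two refined estimators. Proofs are in the Supplement that follows the references.

## 2. LINEAR REGRESSION ON A FIXED GRID

Let $X$ be a Gaussian process on a compact interval $\mathcal S$, with continuous mean and covariance and with expansion $X=\mu_X+\sum_k\lambda_k^{1/2}Z_k\phi_k$. The standardized scores $Z_k$ are independent standard normal variables. We observe

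$$U=\mu_U+\sum_{k=1}^\infty Z_ka_k+\delta \tag{1}$$

in a real separable Hilbert space $\mathbb H$, where $\delta$ is the measurement error. We call $a_k$ the $k$th *loading*. Two designs are of interest.

- In the *grid design*, $U=(X(s_1),\dots,X(s_p))+\delta$ and $a_k=\lambda_k^{1/2}(\phi_k(s_1),\dots,\phi_k(s_p))\in\mathbb R^p$.
- In the *curve design*, $U=X+\delta$ and $a_k=\lambda_k^{1/2}\phi_k\in L^2(\mathcal S)$.

In both, $\sum_k\|a_k\|^2<\infty$ by Mercer's theorem.

Consider the linear model $Y=\mu_Y+\sum_kb_kZ_k+\varepsilon$ in the grid design. The vector $U$ depends on the scores through $p$ linear forms. The part of $(b_k)\in\ell^2$ that is orthogonal to these forms adds an independent normal variable to $Y$. It can be replaced by any other such vector of the same length without changing the distribution of $(U,Y)$. The slope is therefore not identified, even if $\delta=0$ and the eigenfunctions are known.

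## 3. THE ADDITIVE MODEL AND ITS ZEROS

Let $Z$ be standard normal with density $\varphi$, and put $\|f\|^2=E|f(Z)|^2$. Let $L_0^2$ be the space of real functions with $\|f\|<\infty$ and $Ef(Z)=0$. The additive model is

$$Y=\mu_Y+\sum_{k=1}^\infty f_k(Z_k)+\varepsilon. \tag{2}$$

A *component* is a pair $(a_k,f_k)$. It is defined only up to the *sign change* to $(-a_k,f_k(-\,\cdot))$.

If $f_k(z)=c_k(z^2-1)+b_kz$ almost everywhere, we call the component *linear* when $c_k=0$, and otherwise *quadratic* with *curvature* $c_k$. All other components are of *higher order*. Quadratic and higher-order components are *nonlinear*. We assume the following.

**(A1)** The $Z_k$ are independent standard normal. The sequence $(Z_k)$, the error $\delta$ and the error $\varepsilon$ are mutually independent. Further, $f_k\in L_0^2$, $\sum_k(\|a_k\|^2+\|f_k\|^2)<\infty$, $E\varepsilon=0$ and $E\varepsilon^2<\infty$.

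**(A2)** The loadings of the nonlinear components are nonzero and pairwise nonproportional.

Condition (A1) places no restriction on the distribution of $\delta$. Condition (A2) is automatic in the curve design. For real analytic eigenfunctions it holds for almost every pair $(s_1,s_2)$, because each determinant $\phi_k(s_1)\phi_l(s_2)-\phi_k(s_2)\phi_l(s_1)$, $k\neq l$, is a nonzero analytic function.

For $x\in\mathbb C$ and $v\in\mathbb R$ define

$$H_f(x,v)=E\exp\{xZ-x^2/2+\mathrm ivf(Z)\}.$$

Extend $\langle\cdot,\cdot\rangle$ bilinearly to the complexification of $\mathbb H$. For purely imaginary $u$, independence gives

$$Ee^{\langle u,U\rangle+\mathrm ivY}=Ee^{\langle u,U\rangle}\,\Phi(u,v),\qquad \Phi(u,v)=Ee^{\mathrm iv(\mu_Y+\varepsilon)}\prod_{k}H_{f_k}(\langle u,a_k\rangle,v). \tag{3}$$

The function $\Phi$ does not involve $\delta$ and is entire in $u$. The zeros of its $k$th factor form complex hyperplanes with normal $a_k$, which is what allows the factors to be told apart.

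Fix $v_0>0$ with $v_0^2\operatorname{var}(Y)<2$, so that $\Phi(0,v)=Ee^{\mathrm ivY}\ne0$ for $|v|\le v_0$. Put $v_q=v_0/q$ for $q\ge1$. Draw $\omega\in\mathbb H$ from a centered Gaussian law with injective covariance, independently of the data, and hold it fixed. For each nonlinear component choose the sign so that $\sigma_k=\langle\omega,a_k\rangle>0$, and put $d_k=a_k/\sigma_k$. Consider

$$G_q(w)=\frac{\nabla_u\Phi(w\omega,v_q)}{\Phi(w\omega,v_q)}=\sum_ka_k\,\frac{\partial_xH_{f_k}}{H_{f_k}}\big(w\langle\omega,a_k\rangle,v_q\big),\qquad w\in\mathbb C. \tag{4}$$

We show that each pole of $G_q$ is a zero of $w\mapsto H_{f_k}(\sigma_kw,v_q)$ for exactly one $k$, and we say that it *belongs* to $k$. If this zero has multiplicity $m$, then

$$\operatorname{Res}G_q=m\,d_k,\qquad\langle\omega,\operatorname{Res}G_q\rangle=m. \tag{5}$$

Thus a residue isolates one component exactly, however many others are present. It takes over the role of the marginal regression on a score in Müller and Yao (2008).

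## 4. FITTING THE COMPONENTS

Let $(U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,Y)$, and let $S_i=\langle\omega,U_i\rangle$. For estimation we assume:

**(A3)** $Ee^{c\|\delta\|}<\infty$ for every $c>0$.

*Step 1: Zeros.* Put

$$\hat M_v(w)=\frac1n\sum_ie^{wS_i+\mathrm ivY_i},\qquad \hat N_v(w)=\frac1n\sum_iU_ie^{wS_i+\mathrm ivY_i},\qquad \hat G_q=\frac{\hat N_{v_q}}{\hat M_{v_q}}-\frac{\hat N_0}{\hat M_0}.$$

Write $M_v$ and $N_v$ for the expectations of the first two functions. Draw an open disc of radius $1/\log n$ around each zero of $\hat M_{v_q}\hat M_0$. The bounded connected components of the union of these discs are called *clusters*.

*Step 2: Directions.* For a cluster $C$, let $\hat m_C$ be the number of zeros of $\hat M_{v_q}$ in $C$ minus that of $\hat M_0$, counted with multiplicity. If $\hat m_C\ge1$, put

$$\hat d_C=\frac1{\hat m_C}\operatorname{Re}\sum_{C}\operatorname{Res}\hat G_q,\qquad \hat w_C=\frac1{\hat m_C}\sum_C\operatorname{Res}\{w\langle\omega,\hat G_q(w)\rangle\}, \tag{6}$$

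where the sums run over the poles in $C$. Retain $C$ if $\hat m_C\ge1$ and $\hat w_C\in C$.

If $C$ contains only one simple zero, then $\hat d_C$ is the real part of $\sum_iU_i\varpi_i/\sum_iS_i\varpi_i$, where the weights $\varpi_i=e^{\hat w_CS_i+\mathrm iv_qY_i}$ sum to zero. The eigenfunction is thus estimated by a weighted sum of the noisy observations.

*Step 3: Components.* Take one retained cluster, with direction $\hat d$. For each $q$ let $\hat\nu_q$ be the measure with mass $\hat m_C$ at $\hat w_C$ for each retained cluster at $v_q$ that satisfies $\|\hat d_C-\hat d\|\le1/\log n$.

For a candidate $\theta=(\tau,g)\in(0,\infty)\times L_0^2$, let $\nu_q^\theta$ count the zeros of $w\mapsto H_g(\tau w,v_q)$. Let $\operatorname{dist}\le1$ be a metric for vague convergence of measures on $\mathbb C$. Given a compact set $\Theta$ of candidates, define

$$\hat\theta=(\hat\sigma,\hat f)\in\arg\min_{\theta\in\Theta}\sum_{q\ge1}2^{-q}\operatorname{dist}(\hat\nu_q,\nu_q^\theta). \tag{7}$$

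The target is $\theta_k=(\sigma_k,f_k)$, and the loading is estimated by $\hat\sigma\hat d$. We write $|\theta-\theta_k|=|\tau-\sigma_k|+\|g-f_k\|$. The Appendix refines $\hat\theta$ to an estimator $\check\theta$ for polynomial components and an estimator $\tilde\theta$ for smooth components.

## 5. THEORETICAL RESULTS

**Theorem 1.** *Suppose that two models of the form (1)–(2) satisfy (A1) and (A2) and give $(U,Y)$ the same distribution. Their error distributions may differ.*

*(a) They have the same higher-order components $(a_k,f_k)$, up to order and sign.*

*(b) For each $c\ne0$ they have the same values of*

$$\Gamma_c=\sum_{k:\,c_k=c}a_k\otimes a_k,\qquad\gamma_c=\sum_{k:\,c_k=c}b_ka_k.$$

*In particular, a quadratic component whose curvature occurs only once in one model is, up to sign, a component of the other.*

Within the class (1)–(2), the exception for repeated curvatures cannot be removed. If $c_k=c_l$, a rotation of $(Z_k,Z_l)$ preserves additivity and changes the two loadings, and it preserves (A2) for all but countably many angles.

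Müller and Yao (2008) compare additive and linear fits by the fraction of variance explained. The population fractions for the complete, error-free curve are

$$R^2=\frac{\sum_k\|f_k\|^2}{\operatorname{var}(Y)},\qquad R^2_{\rm lin}=\frac{\sum_k\{EZf_k(Z)\}^2}{\operatorname{var}(Y)}.$$

**Corollary 1.** *Consider models that satisfy (A1) and (A2).*

*(a) If the quadratic components have distinct curvatures, then $R^2-R^2_{\rm lin}$ is identified. Among such models whose linear components all have $f_k=0$, $R^2$ itself is identified.*

*(b) In the curve design with $E\delta=0$, the sum of all nonlinear terms of $E(Y\mid X)$ is identified as a functional of $X$, whether or not curvatures repeat.*

The next two theorems hold for almost every $\omega$.

**Theorem 2.** *Assume (A1)–(A3). Each pole of $G_q$ belongs to exactly one component, which is of higher order. Each higher-order component has a pole for all large $q$.*

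*Fix $q$ and an open disc $D$ with no zero of $M_{v_q}$ on its boundary. With probability tending to one, the retained clusters with $\hat w_C\in D$ correspond one-to-one to the poles of $G_q$ in $D$. If $C$ corresponds to a pole $w$ with residue $md_k$, then $P(\hat m_C=m)\to1$, $\hat w_C-w=O_p(n^{-1/2})$, and $\sqrt n(\hat d_C-d_k)$ converges in distribution to a centered Gaussian element of $\mathbb H$.*

In the curve design, $\hat d_C/\|\hat d_C\|$ therefore estimates $\pm\phi_k$ in $L^2(\mathcal S)$ at the root-$n$ rate. The error covariance is unrestricted, and $\lambda_k$ need not be simple.

**Theorem 3.** *Assume (A1)–(A3). Let component $k$ be of higher order, with $\theta_k\in\Theta$. Start Step 3 from the cluster that corresponds to a fixed pole belonging to $k$.*

*(a) $|\hat\theta-\theta_k|\to0$ in probability.*

*(b) If the functions in $\Theta$ are polynomials of degree at most $K$, then $|\check\theta-\theta_k|=O_p(n^{-1/2})$. No further condition on the other components is needed.*

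*(c) Assume also (A4) of the Appendix: a grid design with normal $\delta$, exponential moments of $\varepsilon$, Lipschitz components, polynomial separation of the loadings, and smoothness $\beta>2$ of $f_k$. Then, for every sufficiently small tuning constant $\kappa>0$,*

$$|\tilde\theta-\theta_k|=O_p\{(\log n)^{-\beta/2}\}.$$

The order in (c) is the one that Fan and Truong (1993) obtained for a single regressor with a known normal error. No polynomial rate can hold uniformly near $f_k$.

**Theorem 4.** *Assume (A1), (A2) and (A4). Let $\delta$ and $\varepsilon$ be normal with nonsingular covariances, and let the smoothness and Lipschitz bounds on $f_k$ in (A4) be strict. Then there are functions $f_n^\pm\to f_k$ in $L^2_0$ that obey the same bounds and satisfy*

$$\|f_n^+-f_n^-\|\ge c(\log n)^{-2\beta}$$

*for some $c>0$ and all large $n$, with the following property. The two distributions of the sample obtained by replacing $f_k$ with $f_n^\pm$ have total variation distance tending to zero.*

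## 6. TWO EXAMPLES

Let $X$ be Brownian motion on $[0,1]$, observed at the times $1-s$ and $1$. Then $\|a_l\|\asymp1/l$, and $a_l$ is proportional to $(\cos\{(l-\frac12)\pi s\},1)$. For $l\neq k$ the first coordinates of these vectors differ in absolute value by

$$2\,\big|\sin\{(l+k-1)\pi s/2\}\,\sin\{(l-k)\pi s/2\}\big|.$$

Hence (A2) holds for every irrational $s$. If all components are of higher order, the joint law of three real variables determines the entire collection of functions $f_k$, and also $R^2$. If $s$ is a quadratic irrational, the display is at least a constant multiple of $l^{-2}$ for fixed $k$. The separation condition in (A4) then holds with $A=3$.

For a cubic component the zeros are explicit. Let $f_k(z)=cz^3+bz$ with $c>0$, and let $v>0$. Completing the cube shows that $H_{f_k}(\cdot,v)$ is an Airy function times a factor without zeros. If $-\zeta_j$ are the zeros of the Airy function, the poles belonging to $k$ are

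$$w_j(v)=-\frac{\mathrm i}{\sigma_k}\Big\{(3cv)^{1/3}\zeta_j+\frac1{12cv}+bv\Big\}.$$

The three powers of $v$ reveal $c^{1/3}/\sigma_k$, $c\sigma_k$ and $b/\sigma_k$, and hence $\sigma_k$, $c$ and $b$. In particular the slope $b$ becomes visible once a cubic term accompanies it.

## 7. CONCLUDING REMARKS

For a functional response with an independent error process, the results apply to each basis coefficient of the response. Components of different coefficients are matched through their loadings.

The results have limits. On a grid we recover $f_k$ as a function of the standardized score, and the values $\lambda_k^{1/2}\phi_k(s_j)$. We do not recover the rank $k$, the eigenfunction between grid points, or the scores of an individual. Normality of $X$ and independence of the errors are used throughout, so (2) is stronger than a model for the conditional mean alone. The convergence statements concern a fixed model and a fixed component. Their constants may be large when the component is nearly quadratic or has a small loading, and the estimators have not been studied numerically.

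Two questions remain open. One is the exact power of $\log n$ between Theorems 3(c) and 4. The other is whether higher-order components with proportional loadings can be separated.

## APPENDIX: REFINED ESTIMATORS AND FURTHER ASSUMPTIONS

### A.1 Polynomial Components

Let $\theta=(\tau,g)$ range over $\tau>0$ and centered polynomials $g$ of degree at most $K$. For an integer $h$, let $\hat\Psi_h(\theta)$ list the real and imaginary parts of $\partial_w^l\{H_g(\tau w,v_q)\}$. Here $q\le h$, the point $w$ runs over the atoms of $\hat\nu_q$ with $|w|\le h$, and $0\le l<\hat\nu_q(\{w\})$.

Let $\hat{\mathbf J}_h$ be the Jacobian of $\hat\Psi_h$ at $\hat\theta$. Take the least $h$ with $\min_{|y|=1}|\hat{\mathbf J}_hy|\ge1/h$, and let $\check\theta$ be the solution of $\hat{\mathbf J}_h^T\hat\Psi_h(\theta)=0$ nearest to $\hat\theta$. If there is none, put $\check\theta=\hat\theta$.

### A.2 Smooth Components

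Write $g[j]$ for the coefficient of $g$ on the $j$th orthonormal Hermite polynomial, and put $\|g\|_\beta^2=\sum_jj^\beta g[j]^2$. For integer $\beta$ this is finite exactly when $g$ has $\beta$ weak derivatives that are square integrable against $\varphi$. Let $\rho_l$ be the distance from $a_l$ to the line spanned by $a_k$.

**(A4)**

1. The design is a grid, $\delta$ is normal, and $Ee^{c|\varepsilon|}<\infty$ for all $c$.
2. Each $f_l$ has a Lipschitz constant $\ell_l$, with $\sum_l\ell_l^2<\infty$.
3. For some $c_0>0$ and $A\ge1$, $\rho_l\ge c_0\|a_l\|^A$ for all nonlinear $l\ne k$.
4. For some $\beta>2$ and $B$, $\theta_k$ lies in the compact set

$$\Theta=\{(\tau,g):\ B^{-1}\le\tau\le B,\ g\in L_0^2,\ \|g\|_\beta\le B,\ \operatorname{Lip}(g)\le B\}.$$

Fix an integer $J>4A(\beta+1)$ and $\kappa\in(0,1)$. Put

$$r=(\kappa\log n)^{1/2},\qquad N=\lfloor\kappa r^2\rfloor,\qquad T_j=(r^2/j)^{1/4}.$$

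Define $L_g(x,t)=\log Ee^{tg(Z+x)}$ for real $x$ and $t$, and

$$\hat Q(u)=\frac{\sum_iY_ie^{\langle u,U_i\rangle}}{\sum_ie^{\langle u,U_i\rangle}},\qquad\hat\Delta_t(u)=\log\frac{\sum_ie^{\langle u,U_i\rangle+tY_i}}{\sum_ie^{\langle u,U_i\rangle}}.$$

The population versions $Q$ and $\Delta_t$ are sums of ridge functions. Even a finite sum of this kind determines its terms only up to polynomials (Diaconis and Shahshahani 1984). We average in the directions orthogonal to $a_k$, which makes all other terms nearly polynomial.

Let $\hat\Pi$ project onto $\hat d^{\perp}$, let $V$ be standard normal in $\mathbb R^p$, and put

$$(\hat{\mathcal A}_TF)(x)=E_V\big[F(x\omega+T\hat\Pi V)\,1\{T\|V\|\le r\}\big],\qquad\hat y_j=(j!)^{-1/2}(\hat{\mathcal A}_{T_j}\hat Q)^{(j)}(0).$$

Call $(\tau,g)\in\Theta$ *feasible* if

$$|g[j]-\tau^{-j}\hat y_j|\le r^{-\beta-1}\qquad(J<j\le N), \tag{8}$$

$$\inf_{\deg P\le J}\ \sup_{|x|\le1}\big|L_g(\tau x,t)-(\hat{\mathcal A}_{T_1}\hat\Delta_t)(x)-P(x)\big|\le r^{-\beta}\qquad(|t|\le1), \tag{9}$$

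where $P$ ranges over polynomials. Let $\tilde\theta$ be a feasible point nearest to $\hat\theta$, or $\hat\theta$ if there is none.

## REFERENCES

Bargmann, V. (1961), "On a Hilbert Space of Analytic Functions and an Associated Integral Transform," *Communications on Pure and Applied Mathematics*, 14, 187–214.

Ben-Moshe, D., D'Haultfœuille, X., and Lewbel, A. (2017), "Identification of Additive and Polynomial Models of Mismeasured Regressors Without Instruments," *Journal of Econometrics*, 200, 207–222.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *The Annals of Statistics*, 39, 2330–2355.

Chakraborty, A., and Panaretos, V. M. (2017), "Regression With Genuinely Functional Errors-in-Covariates," arXiv:1712.04290.

Cramér, H. (1936), "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, 41, 405–414.

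Descary, M.-H., and Panaretos, V. M. (2019), "Functional Data Analysis by Matrix Completion," *The Annals of Statistics*, 47, 1–38.

Diaconis, P., and Shahshahani, M. (1984), "On Nonlinear Functions of Linear Combinations," *SIAM Journal on Scientific and Statistical Computing*, 5, 175–191.

Fan, J., and Truong, Y. K. (1993), "Nonparametric Regression With Errors in Variables," *The Annals of Statistics*, 21, 1900–1925.

Han, K., Müller, H.-G., and Park, B. U. (2018), "Smooth Backfitting for Additive Modeling With Small Errors-in-Variables, With an Application to Additive Functional Regression for Multiple Predictor Functions," *Bernoulli*, 24, 1233–1265.

Hayman, W. K. (1964), *Meromorphic Functions*, Oxford: Clarendon Press.

Jeon, J. M., and Van Bever, G. (2022), "Additive Regression With General Imperfect Variables," arXiv:2212.05745.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. (1973), *Characterization Problems in Mathematical Statistics*, New York: Wiley.

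Lane, R. G., and Bates, R. H. T. (1987), "Automatic Multidimensional Deconvolution," *Journal of the Optical Society of America A*, 4, 180–188.

Müller, H.-G., and Yao, F. (2008), "Functional Additive Models," *Journal of the American Statistical Association*, 103, 1534–1544.

Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Wang, K., and Seigal, A. (2024), "Identifiability of Overcomplete Independent Component Analysis," arXiv:2401.14709.

Wong, R. K. W., Li, Y., and Zhu, Z. (2019), "Partially Linear Functional Additive Models for Multivariate Functional Data," *Journal of the American Statistical Association*, 114, 406–418.

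Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D., and Bi, Y. (2026), "Identifiable but Hard to Estimate: Rotation in Equally Spaced Overcomplete ICA," arXiv:2611.11852.

Yan, S., and Yao, F. (2026), "Functional Linear Regression From Sparse to Dense Designs: A Pooling-Ridge Method and Minimax Optimality," arXiv:2608.25468.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005), "Functional Linear Regression Analysis for Longitudinal Data," *The Annals of Statistics*, 33, 2873–2903.

Yeredor, A. (2000), "Blind Source Separation via the Second Characteristic Function," *Signal Processing*, 80, 897–902.

Zhu, H., Yao, F., and Zhang, H. H. (2014), "Structured Functional Additive Regression in Reproducing Kernel Hilbert Spaces," *Journal of the Royal Statistical Society*, Ser. B, 76, 581–603.

---

# Supplement

## 1. NOTATION AND AUXILIARY RESULTS

We use the transform of Bargmann (1961) in the form

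$$\mathcal B\psi(x)=E\{\psi(Z)e^{xZ-x^2/2}\}=\sum_{j\ge0}\psi[j]\frac{x^j}{\sqrt{j!}}.$$

It is injective, satisfies $|\mathcal B\psi(x)|\le\|\psi\|e^{|x|^2/2}$, and equals $E\psi(Z+x)$ for real $x$. Thus $H_f(\cdot,v)=\mathcal Be^{\mathrm ivf}$ is a nonzero entire function of order at most two. It depends continuously on $f\in L^2_0$, locally uniformly in $x$.

Since $(e^{\mathrm ivf}-1)/(\mathrm iv)\to f$ in $L^2$,

$$H_f(x,v)=1+\mathrm iv\,\mathcal Bf(x)+o(v)\qquad(v\to0) \tag{10}$$

locally uniformly in $x$. Treating the term $j=0$ separately and applying the Cauchy–Schwarz inequality to the rest gives

$$|H_f(x,v)-1|\le\tfrac12v^2\|f\|^2+|v|\,\|f\|\,(e^{|x|^2}-1)^{1/2}. \tag{11}$$

Hadamard's theorem is used in the following form. Two nonzero entire functions of order at most two that have the same zeros, with multiplicities, differ by the exponential of a polynomial of degree at most two.

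**Lemma 1.** *For $f\in L_0^2$ and real $v$, the following are equivalent.*

*(i) $H_f(\cdot,v)$ has no zeros.*

*(ii) $e^{\mathrm ivf}$ agrees almost everywhere with an entire function of order at most two.*

*(iii) $e^{\mathrm ivf}=e^{\mathrm iP}$ almost everywhere, for a real polynomial $P$ of degree at most two.*

*If $f$ is of higher order, these statements fail for all sufficiently small $v\ne0$.*

The next lemma is the central one. It removes the factor that Hadamard's theorem leaves undetermined.

**Lemma 2.** *Let $f,g\in L_0^2$ with $f$ of higher order, and let $\sigma,\tau>0$. If $H_f(\sigma w,v_q)$ and $H_g(\tau w,v_q)$ have the same zeros in $w$, with multiplicities, for every $q$, then $\tau=\sigma$ and $g=f$.*

**Lemma 3.** *Under (A1) and (A2), the distribution of $(U,Y)$ determines $\Phi$. For almost every $\omega$ and every $q$, the poles of $G_q$ are exactly the zeros of the functions $H_{f_k}(\sigma_kw,v_q)$ with $k$ of higher order. No pole belongs to two components, none has integer modulus, and (5) holds. Under (A3), $M_v(w)=M_0(w)\Phi(w\omega,v)$ and $G_q=N_{v_q}/M_{v_q}-N_0/M_0$.*

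The rates require an infinitesimal form of Lemma 2. Let $\mathcal N\psi=z\psi'-\psi''$, which multiplies $\psi[j]$ by $j$. Integration by parts gives $x(\mathcal B\psi)'(x)=\mathcal B\mathcal N\psi(x)$, and $\mathcal Ne^{tf}=(t\mathcal Nf-t^2f'^2)e^{tf}$. So the derivative of $\mathcal Be^{tg}(\tau w)$ at $(\tau,g)=(\sigma,f)$ in the direction $(\dot\tau,\dot g)$ is

$$\mathcal B\big[(tP-ct^2f'^2)e^{tf}\big](\sigma w),\qquad c=\dot\tau/\sigma,\quad P=\dot g+c\,\mathcal Nf. \tag{12}$$

**Lemma 4.** *Let $f$ be of higher order. Suppose either that $f$ is a polynomial and $t$ is imaginary, or that $f$ is Lipschitz and $C^1$ and $t$ is real. Let $P$ be a polynomial and $c$ a constant. Suppose that for infinitely many such $t\neq0$,*

$$\mathcal B\big[(tP-ct^2f'^2)e^{tf}\big]=\Lambda_t\cdot\mathcal Be^{tf}$$

*with polynomials $\Lambda_t$, whose degrees are assumed bounded in the Lipschitz case. Then $c=0$ and $P$ is constant.*

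## 2. PROOFS

*Proof of Lemma 1.* Assume (i). By Hadamard's theorem, the Fourier transform of $e^{\mathrm ivf}\varphi$ is the exponential of a polynomial of degree at most two. It is square integrable, so the quadratic coefficient has negative real part. Fourier inversion gives (ii).

If $\psi$ is the entire function in (ii), then $\psi(z)\overline{\psi(\bar z)}=1$ on the real line, and hence everywhere. So $\psi$ has no zeros, and Hadamard's theorem gives (iii). A Gaussian integral shows that (iii) implies (i).

Suppose that (iii) holds along a sequence of nonzero $v\to0$. For almost every $(z,y)$, the third difference

$$f(z+3y)-3f(z+2y)+3f(z+y)-f(z)$$

lies in $(2\pi/v)\mathbb Z$ for every $v$ in the sequence, and is therefore zero. Every mollification of $f$ then has vanishing third derivative. Hence $f$ is a polynomial of degree at most two. □

*Proof of Lemma 2.* Take $v=v_q$ with $q$ large. By Lemma 1 both functions have zeros, so neither $e^{\mathrm ivf}$ nor $e^{\mathrm ivg}$ satisfies (ii). Define

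$$\mu(y)=\sigma^{-1}\varphi(y/\sigma)e^{\mathrm ivf(y/\sigma)},\qquad\mu^*(y)=\tau^{-1}\varphi(y/\tau)e^{\mathrm ivg(y/\tau)}.$$

Their Laplace transforms are $e^{\sigma^2w^2/2}H_f(\sigma w,v)$ and $e^{\tau^2w^2/2}H_g(\tau w,v)$. By Hadamard's theorem there are complex numbers $\alpha_0,\alpha_1,\alpha_2$, depending on $v$, such that

$$\int e^{wy}\mu(y)\,dy=e^{\alpha_2w^2+\alpha_1w+\alpha_0}\int e^{wy}\mu^*(y)\,dy. \tag{13}$$

*We first show that $\alpha_2=0$.* Suppose not. By exchanging $\mu$ and $\mu^*$ we may assume $\operatorname{Re}\alpha_2\ge0$. For $\eta\ge0$ put

$$\mathcal K_\eta(y)=\{4\pi(\alpha_2+\eta)\}^{-1/2}\exp\Big\{\alpha_0-\frac{(y-\alpha_1)^2}{4(\alpha_2+\eta)}\Big\}.$$

For $\eta>0$, (13) shows that the convolution of $\mu$ with the $N(0,2\eta)$ density equals $\mathcal K_\eta*\mu^*$. We have $\operatorname{Re}\{1/(\alpha_2+\eta)\}\ge0$ and $|\alpha_2+\eta|\ge|\alpha_2|$. Therefore

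$$|\mathcal K_\eta(y-y')|\le\exp\{C(1+|y|)(1+|y|+|y'|)\}$$

for complex $y$ and real $y'$, uniformly in $\eta\geq0$.

Since $|\mu^*|$ is a normal density, we may let $\eta\downarrow0$ to obtain $\mu=\mathcal K_0*\mu^*$ almost everywhere. The same bound shows that $\mathcal K_0*\mu^*$ is entire of order at most two. Then $e^{\mathrm ivf}$ satisfies (ii), a contradiction.

*We next show that $\tau=\sigma$.* Two logarithmic derivatives of (13) give

$$\sigma^2+\partial_w^2\log H_f(\sigma w,v_q)=\tau^2+\partial_w^2\log H_g(\tau w,v_q).$$

Letting $q\to\infty$ and using (10) yields $\sigma=\tau$. Consequently, as meromorphic functions,

$$\partial_x^2\log H_f(x,v_q)=\partial_x^2\log H_g(x,v_q). \tag{14}$$

*It remains to show that $f=g$.* Divide (14) by $\mathrm iv_q$ and use (10). This gives $(\mathcal Bf)''=(\mathcal Bg)''$, so $f(z)=g(z)+bz$ for some real $b$. From the definition of $H$,

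$$H_f(x,v)=e^{\mathrm ivbx-v^2b^2/2}H_g(x+\mathrm ivb,v).$$

If $b\ne0$, then (14) shows that $(\mathrm iv_q)^{-1}\partial_x^2\log H_g(x,v_q)$ has period $\mathrm iv_qb$. These functions converge locally uniformly to $(\mathcal Bg)''$, and their periods tend to zero. The limit is therefore invariant under all imaginary translations, and so is constant. Then $g$ and $f$ have degree at most two, a contradiction. Hence $b=0$. □

*Proof of Lemma 3.* By (11) and (A1), the series $\sum_k|H_{f_k}(\langle u,a_k\rangle,v)-1|$ converges uniformly for bounded $u$. So $\Phi(\cdot,v)$ is entire on the complexification of each finite-dimensional subspace of $\mathbb H$. For $|v|\le v_0$ its zeros are those of its factors.

Cauchy's estimate and (11) give $|\partial_xH_{f_k}|\le C\|f_k\|$ on bounded sets. Hence the series (4) converges locally uniformly away from its poles.

Identity (3) holds for imaginary $u$, and $Ee^{\langle u,U\rangle}\ne0$ for small imaginary $u$. The distribution thus determines $\Phi$ by analytic continuation. Under (A3) and Fernique's theorem, $\|U\|$ has all exponential moments. Then (3) holds for all complex $u$, which gives the last assertion.

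By Lemma 1, only higher-order factors have zeros. These zeros are nonzero because $\Phi(0,v_q)\ne0$. Suppose that a pole belongs to both $k$ and $l\ne k$. Then $\langle\omega,xa_l-x'a_k\rangle=0$ for a zero $x$ of $H_{f_k}(\cdot,v_q)$ and a zero $x'$ of $H_{f_l}(\cdot,v_q)$. By (A2), $xa_l-x'a_k\ne0$, so this event has probability zero.

The events $\langle\omega,a_k\rangle=0$ and $|x|/|\langle\omega,a_k\rangle|\in\mathbb N$ also have probability zero. There are only countably many events of these kinds. Outside their union, (5) follows from (4). □

*Proof of Lemma 4.* Write $\Lambda_t(x)=\sum_je_j(t)x^j$. Multiplication by $e^{x^2/2}$ and Fourier inversion give, in the sense of distributions,

$$(tP-ct^2f'^2)\,e^{tf}\varphi=\sum_je_j(t)(-\partial_z)^j(e^{tf}\varphi). \tag{15}$$

Put $W_j(z,t)=(e^{tf}\varphi)^{-1}(-\partial_z)^j(e^{tf}\varphi)$. If $f$ is a polynomial, then $W_j$ has degree $j(\deg f-1)$ in $z$ when $t\ne0$, and degree $j$ when $t=0$. So (15) bounds the degrees of the $\Lambda_t$ in that case too.

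Let $m$ be the largest degree that occurs, with $m=0$ if all $\Lambda_t$ vanish. For a corresponding $t$, (15) is a linear differential equation of order $m$ for $e^{tf}\varphi$ with a continuous inhomogeneous term. Hence $f\in C^m$, and $W_0,\dots,W_m$ are well defined. Each $W_j$ is a polynomial in $t$ of degree $j$, with leading coefficient $(-f')^j$. Equation (15) becomes

$$tP-ct^2f'^2=\sum_{j=0}^me_j(t)W_j(\cdot,t). \tag{16}$$

For *every complex* $t$, the functions $W_0(\cdot,t),\dots,W_m(\cdot,t)$ are linearly independent. In the polynomial case their degrees are distinct. In the Lipschitz case a linear relation would make the product of a nonzero polynomial and the nonzero entire function $\mathcal Be^{tf}$ vanish.

The coefficients of the powers of $t$ in the $W_j$ and on the left of (16) span a finite-dimensional space of functions. In a basis of this space, (16) is a linear system for $(e_j)$ whose entries are polynomials in $t$. Its matrix has full column rank for every $t\in\mathbb C$.

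The system is solvable for infinitely many $t$. Hence the minors of order $m+2$ of the augmented matrix vanish identically, and it is uniquely solvable for all $t$. By Cramer's rule the solution is rational in $t$ and has no poles. So the $e_j$ are polynomials.

Let $j^*$ be the maximum of $j+\deg e_j$ over the nonzero $e_j$, if there are any. The coefficient of $t^{j^*}$ on the right of (16) is a nonzero polynomial in $f'$. It is not the zero function, since $f'$ is continuous and nonconstant. Thus $j^*\le2$. Linear independence at $t=0$ gives $e_j(0)=0$ for all $j$.

It follows that $e_j=0$ for $j\ge2$, $e_1=\alpha t$ and $e_0=\alpha't+\alpha''t^2$. Since $W_1=z-tf'$, the coefficients of $t^2$ give $-cf'^2=-\alpha f'+\alpha''$, so $c=\alpha=0$. The coefficients of $t$ then give $P=\alpha'$. □

*Proof of Theorem 1.* (a) Choose $\omega$ so that Lemma 3 holds for both models. They have the same functions $G_q$. By (5), each residue determines a multiplicity and a direction. By Lemma 1, the directions that occur for some $q$ are exactly the $d_k$ of the higher-order components. These directions are distinct by (A2).

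This matches the higher-order components of the two models one-to-one. The poles with direction $d_k$ list the zeros of $H_{f_k}(\sigma_kw,v_q)$, with multiplicities, for every $q$. By Lemma 2, matched components have the same $\sigma_k$ and $f_k$, and hence the same $a_k=\sigma_kd_k$.

(b) For $f(z)=c(z^2-1)+bz$, a Gaussian integral gives

$$\frac{H_f(x,v)}{H_f(0,v)}=\exp\Big\{\mathrm iv\,\frac{cx^2+bx}{1-2\mathrm ivc}\Big\}.$$

Divide $\Phi(u,v)$ by the higher-order factors, which are common to both models. Normalize the quotient at $u=0$ and take logarithms near $u=0$. This shows that

$$\sum_k\frac{c_k\langle u,a_k\rangle^2+b_k\langle u,a_k\rangle}{1-2\mathrm ivc_k},$$

summed over the linear and quadratic components, is the same in both models for small $v$.

Separate the terms of degree one and two in $u$, and expand in powers of $v$. For each real $u$ we obtain all moments of two finite signed measures with bounded support. They put masses $c_k\langle u,a_k\rangle^2$ and $b_k\langle u,a_k\rangle$, respectively, at $c_k$. Moments determine such measures, and the atoms at $c\ne0$ give $\Gamma_c$ and $\gamma_c$.

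If $c$ occurs once in one model, then $\Gamma_c$ has rank one. By (A2), $c$ occurs exactly once in the other model. Then $\Gamma_c$ and $\gamma_c$ determine $(a_k,b_k)$ up to a common sign. □

*Proof of Corollary 1.* Linear components contribute equally to $R^2$ and $R^2_{\rm lin}$, so (a) follows from Theorem 1.

For (b), $\mu_X=EU$ is identified, and $Z_k=\langle X^c,a_k\rangle/\|a_k\|^2$ with $X^c=X-\mu_X$. This settles the higher-order terms. Finitely many terms have a given curvature $c\neq0$. By orthogonality of the loadings their sum is

$$c\{\langle X^c,\Gamma_c^+X^c\rangle-\operatorname{rank}\Gamma_c\}+\langle X^c,\Gamma_c^+\gamma_c\rangle,$$

where $\Gamma_c^+$ is the Moore–Penrose inverse. □

*Proof of Theorem 2.* The first assertions follow from Lemmas 1 and 3.

Put $v=v_q$. Regard $(\hat M_v,\hat N_v,\hat M_0,\hat N_0)$ as a sample mean in the Hilbert space of square integrable holomorphic functions on a disc that contains $\bar D$. The summands have finite second moments, because $\|U\|$ has all exponential moments. The central limit theorem holds in this space, whose norm dominates the supremum norm on compact subsets.

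All zeros of $M_0$ are zeros of $M_v$. Surround each zero $w$ of $M_v$ in $D$ by a small fixed circle $\mathcal C_w$. By Rouché's theorem, with probability tending to one, $\hat M_v$ and $\hat M_0$ have as many zeros inside $\mathcal C_w$ as $M_v$ and $M_0$ have. They have no other zeros in a fixed neighborhood of $\bar D$.

If $w$ has multiplicity $m'$ for $M_v$, the empirical zeros are within $O_p(n^{-1/(2m')})=o_p(1/\log n)$ of $w$. So they form exactly one cluster $C$. By Lemma 3, $\hat m_C$ is the order of vanishing of $\Phi(\,\cdot\,\omega,v)$ at $w$. It is positive exactly when $w$ is a pole of $G_q$.

On this event the sums in (6) are contour integrals over $\mathcal C_w$, where $M_v$ and $M_0$ are bounded away from zero. They are therefore Fréchet differentiable functions of the sample means. By (5), the population values of $\hat d_C$ and $\hat w_C$ are $d_k$ and $w$. The delta method gives both limit statements. In particular $\hat w_C\in C$ with probability tending to one, so $C$ is retained. □

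*Proof of Theorem 3(a).* Fix $q$ and a disc as in Theorem 2. It contains finitely many poles. For those that belong to $k$, $\|\hat d_C-\hat d\|=O_p(n^{-1/2})$. For the others this distance has a positive limit. Hence $\operatorname{dist}(\hat\nu_q,\nu_q^{\theta_k})\to0$ in probability for each $q$, and the criterion (7) tends to zero at $\theta_k$.

Put $\mathcal D(\theta)=\sum_q2^{-q}\operatorname{dist}(\nu_q^\theta,\nu_q^{\theta_k})$. The triangle inequality gives $\mathcal D(\hat\theta)\to0$ in probability. By Hurwitz's theorem $\mathcal D$ is continuous, and by Lemma 2 it vanishes only at $\theta_k$. Compactness of $\Theta$ completes the proof. □

*Proof of Theorem 3(b).* Define $\Psi_h$ like $\hat\Psi_h$, using the true zeros, and let $\mathbf J_h$ be its Jacobian at $\theta_k$. We first show that $\mathbf J_h$ is injective for large $h$. The kernels decrease with $h$, so it suffices to consider a direction $(\dot\tau,\dot g)$ that lies in all of them.

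Take $f=f_k$ and $t=\mathrm iv_q$. The derivative (12) vanishes at each zero of $\mathcal Be^{tf}(\sigma_kw)$, to at least the same order. So the quotient $\Lambda_t$ in Lemma 4 is entire. Since $tP-ct^2f'^2$ is a polynomial, $\Lambda_t$ is a linear combination of functions $F^{(l)}/F$, where $F(x)=Ee^{xZ+tf(Z)}$.

The lemma on the logarithmic derivative (Hayman 1964, chaps. 2–3) states that for an entire $F$ of finite order, the mean of $\log^+|F^{(l)}/F|$ over $|x|=\varrho$ is $O(\log\varrho)$. The same bound then holds for $\Lambda_t$, and an entire function with this bound is a polynomial. Lemma 4 gives $\dot\tau=0$ and a constant $\dot g$. Since $\dot g$ is centered, it is zero.

The smallest singular value of $\mathbf J_h$ is nondecreasing in $h$. By Theorem 2 and part (a), $\hat{\mathbf J}_h\to\mathbf J_h$ in probability for each $h$. So, with probability tending to one, the selected $h$ is bounded by a constant and $\mathbf J_h$ is injective.

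For each such $h$, the map $\hat{\mathbf J}_h^T\hat\Psi_h$ converges in $C^1$ near $\theta_k$ to $\mathbf J_h^T\Psi_h$, whose derivative at $\theta_k$ is nonsingular. Also $\hat\Psi_h(\theta_k)=O_p(n^{-1/2})$ by Theorem 2. The inverse function theorem gives a unique root in a fixed neighborhood of $\theta_k$, at distance $O_p(n^{-1/2})$. As $\hat\theta$ is consistent, this root equals $\check\theta$ with probability tending to one. □

*Proof of Theorem 3(c).* Write $(\sigma,f)=\theta_k$. We show that $\theta_k$ is feasible with probability tending to one, and then that nearby feasible points lie within $O(r^{-\beta})$ of it. In Steps 1 and 2, constants $C$ do not depend on $n$, $j$ or $\kappa$.

Gaussian concentration gives $0\le L_{f_l}(0,t)\le t^2\ell_l^2/2$, so $Y$ has all exponential moments. Moreover $L_{f_l}(\cdot,t)$ has Lipschitz constant $|t|\ell_l$. As in (3),

$$Q(u)=\mu_Y+\sum_l\mathcal Bf_l(\langle u,a_l\rangle),\qquad\Delta_t(u)=\log Ee^{t(\mu_Y+\varepsilon)}+\sum_lL_{f_l}(\langle u,a_l\rangle,t).$$

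*Step 1: Sampling error.* For complex arguments with $\|u\|\le(1+\|\omega\|)r+1$ and $|t|\le2$, the sample means that define $\hat Q$ and $\hat\Delta_t$ are holomorphic, with variances at most $n^{-1}e^{Cr^2}$. By the mean value inequality, their errors are $O_p(n^{-1/2}e^{Cr^2})$ uniformly on $\|u\|\le(1+\|\omega\|)r$, $|t|\le1$.

On this set $|Ee^{\langle u,U\rangle}|\ge e^{-Cr^2}$, because $U$ is normal. For real arguments, Jensen's inequality gives the same lower bound for $Ee^{\langle u,U\rangle+tY}$. The gradients of $Q$, and of $\Delta_t$ at real arguments, are at most $e^{Cr^2}$. By Theorem 2, $\hat\Pi$ is within $O_p(n^{-1/2})$ of the projection $\Pi$ onto $d_k^\perp$.

For $j\le r^2$, Cauchy's estimate gives $(j!)^{-1/2}|F^{(j)}(0)|\le\sup_{|x|\le r}|F(x)|$ for holomorphic $F$. Also $\sigma^{-j}\le e^{Cr^2}$. Thus, for small $\kappa$, replacing $\hat Q,\hat\Delta_t,\hat\Pi$ by $Q,\Delta_t,\Pi$ changes the left sides of (8) and (9) at $\theta_k$ by $O_p(n^{-1/4})$, uniformly in $j$ and $t$.

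*Step 2: The other components.* First omit the indicator $1\{T\|V\|\le r\}$. Averaging leaves the $k$th term unchanged, since $\Pi a_k=0$. Linear components give affine functions of $x$. A nonlinear term $l\ne k$ is convolved with a normal density of standard deviation $T\rho_l$.

For $T\ge1$, the separation condition gives

$$\frac{\|a_l\|}{\max(1,T\rho_l)}\le CT^{-1/A}, \tag{17}$$

as one sees by distinguishing whether $\|a_l\|\le T^{-1/A}$. If $F$ has Lipschitz constant $\ell$, Gaussian integration by parts gives

$$|\partial_x^jEF(x+\varsigma Z)|\le\ell\,\varsigma^{1-j}\sqrt{(j-1)!}\qquad(j\geq1). \tag{18}$$

Apply (18) to $f_l$ with $\varsigma^2=1+T_j^2\rho_l^2$, and use (17) and $\sum_l\ell_l\|a_l\|<\infty$. The terms $l\ne k$ contribute at most $C(CT_j^{-1/A})^{j-1}$ to the left side of (8).

By (18) with $\varsigma=1$, restoring the indicator changes that side by at most

$$C^jP(T_j\|V\|>r)\le(Ce^{-T_j^2/4})^j,$$

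because $r^2/T_j^2=jT_j^2$. The total is again at most $C(CT_j^{-1/A})^{j-1}$.

For $j\le N$ we have $T_j\ge\kappa^{-1/4}$, so $CT_j^{-1/A}\le1/2$ if $\kappa$ is small. The total is then $O(2^{-r})$ for $j>r$. For $J<j\le r$ we have $T_j\ge r^{1/4}$, and the total is $O(r^{-J/(4A)})$. Both bounds are $o(r^{-\beta-1})$.

For (9) we also need the bound $|\partial_x^jL_{f_l}(x,t)|\le C_j\ell_l$ for $j\ge1$ and $|t|\le1$. To verify it at a point $x_0$, consider the function $Ee^{t\{f_l(Z+x)-f_l(x_0)\}}$. Its value at $x_0$ is at least $e^{-\ell_l}$. Its $j$th derivative there is the expectation of $e^{t\{f_l(Z+x_0)-f_l(x_0)\}}-1$ times a Hermite polynomial in $Z$, which is $O(\ell_l)$. The chain rule gives the bound.

Use this bound when $T_1\rho_l\le1$, and (18) otherwise. By (17), the averaged terms $l\ne k$ of $\Delta_t$ have a sum whose derivative of order $J+1$ is $O(T_1^{-J/A})=o(r^{-\beta})$. By Taylor's theorem, this sum is within $o(r^{-\beta})$ of a polynomial of degree at most $J$ on $[-1,1]$. Since $\Delta_t$ is Lipschitz, the indicator changes the average by $O(e^{-r/8})$.

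Hence $\theta_k$ is feasible with probability tending to one. On that event $|\tilde\theta-\theta_k|\le2|\hat\theta-\theta_k|$, so $\tilde\theta$ is consistent.

*Step 3: Stability.* Fix $\kappa$. It suffices to find constants $C_0,\eta_0>0$ such that the following holds for large $n$, whatever the data: if $\theta_k$ and $\theta=(\tau,g)$ are both feasible and $\eta=|\theta-\theta_k|\le\eta_0$, then $\eta\le C_0r^{-\beta}$.

If there are no such constants, there is a sequence of feasible pairs with $n\to\infty$, $\eta\to0$ and $\eta r^\beta\to\infty$. We have

$$|\tau^{-j}-\sigma^{-j}|\le j\,|\log(\tau/\sigma)|\max(\tau^{-j},\sigma^{-j}).$$

Together with (8), this gives for $J<j\le N$

$$|g[j]-f[j]|\le Cj\eta\,(|f[j]|+|g[j]|+r^{-\beta-1})+2r^{-\beta-1}.$$

Since $\|f\|_\beta,\|g\|_\beta\le B$ and $N\asymp r^2$, for every fixed $j_0>J$ we obtain

$$\eta^{-2}\sum_{j>j_0}(g[j]-f[j])^2\le C\big(j_0^{2-\beta}+r^{4-2\beta}+\eta^{-2}r^{-2\beta}\big).$$

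As $\beta>2$, the sequence $(g-f)/\eta$ is relatively compact in $L^2_0$. Along a subsequence, $(\theta-\theta_k)/\eta$ converges to a limit $(\dot\tau,\dot g)$ with $|\dot\tau|+\|\dot g\|=1$.

For fixed $j>J$, (8) gives $\tau^jg[j]-\sigma^jf[j]=o(\eta)$. Hence $\dot g[j]+cjf[j]=0$, where $c=\dot\tau/\sigma$. Thus $P=\dot g+c\,\mathcal Nf$ is a polynomial.

By (9), the function $\eta^{-1}\{L_g(\tau x,t)-L_f(\sigma x,t)\}$ is within $o(1)$ of a polynomial of degree at most $J$ on $[-1,1]$. Since $|f|,|g|\le B(1+|z|)$, we have $(e^{tg}-e^{tf})/\eta\to t\dot ge^{tf}$ in $L^{3/2}(\varphi)$. The function therefore converges pointwise to the derivative (12) at $w=x$, divided by $\mathcal Be^{tf}(\sigma x)$. This limit must be a polynomial of degree at most $J$.

By analytic continuation, the identity in Lemma 4 holds for all $0<|t|\le1$. Moreover $f\in C^1$, because $\beta>2$. Lemma 4 gives $\dot\tau=0$ and a constant, hence zero, $\dot g$. This contradicts $|\dot\tau|+\|\dot g\|=1$. Since $r^{-\beta}\asymp(\log n)^{-\beta/2}$, the proof is complete. □

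*Proof of Theorem 4.* We use the standard method of matching moments. Let $h=\lceil\log n\rceil$ and $m=(h+1)^2$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small $\eta>0$. For a unit vector $y\in\mathbb R^m$ put

$$\psi_y(z)=\eta\,m^{1/2-\beta}\sum_{l=0}^{m-1}y_l\,\chi(mz-l).$$

For each fixed $j\ge0$, $\|\psi_y^{(j)}\|\asymp\eta m^{j-\beta}$ uniformly in $y$. Hölder's inequality on the Hermite coefficients then gives $\|\psi_y\|_\beta\le C\eta$. Also $\operatorname{Lip}(\psi_y)=O(m^{3/2-\beta})$. So $f_k\pm\psi_y$ obey the required bounds.

Let $\Xi_y$ be the law of $(Z,f_k(Z)+\psi_y(Z))$ minus the law of $(Z,f_k(Z)-\psi_y(Z))$. This signed measure is supported on a fixed compact set. Its moments of total degree at most $h$ form a continuous odd function of $y$ with fewer than $m$ coordinates. By the Borsuk–Ulam theorem they all vanish for some $y$. In particular $E\psi_y(Z)=0$. Put $f_n^\pm=f_k\pm\psi_y$, so that

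$$\|f_n^+-f_n^-\|\asymp m^{-\beta}\asymp(\log n)^{-2\beta}.$$

Map $\Xi_y$ into $\mathbb R^{p+1}$ by $(z,z')\mapsto(a_kz,z')$, and use coordinates in which the centered vector $(\delta,\varepsilon)$ has the standard normal density $\varphi_{p+1}$. The image $\Xi$ has bounded support, total variation at most 2, and vanishing moments up to degree $h$. By the Cauchy–Schwarz inequality,

$$\Big(\int|\Xi*\varphi_{p+1}|\Big)^2\le\int\frac{(\Xi*\varphi_{p+1})^2}{\varphi_{p+1}}=\iint e^{\langle x,x'\rangle}\,d\Xi(x)\,d\Xi(x')\le4\sum_{j>h}\frac{C^j}{j!}=o(n^{-2}).$$

Adding the other, independent components cannot increase the total variation distance. The distance is thus $o(1/n)$ for one observation and $o(1)$ for the sample. □
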